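\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TJ}{\mathcal{J}}
\newcommand{\TQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\spn}{span}

\title{Decoupling multivariate polynomials:\\ how many Jacobians are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

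\begin{document}
\maketitle

\begin{abstract}
A polynomial map with $m$ inputs, $n$ outputs and degree $d$ can be decoupled through the canonical polyadic (CP) decomposition of a tensor of coefficients, or of a tensor of Jacobian matrices at $N$ sampling points. Usevich, Dreesen and Ishteva proved that the second tensor inherits the rank and the uniqueness of the first when $\binom{m+d-1}{d-1}$ points in general position are used.

We show that far fewer points are needed for a generic map with $r$ branches. Uniqueness over $\CC$ requires $N\ge N_0=r(m+n-2)/(mn-r)$. First, for every $d\ge2$, any $(1+o(1))N_0$ linearly independent points suffice if $n$ and $N_0$ tend to infinity and $N_0=o(m)$. Second, $O_\eps(\lceil N_0\rceil)$ generic points suffice for all $r\le(1-\eps)(m-1)(n-1)$, provided that $d\ge3$, $n\le m/\eps$ and $m$ is large. In this range, $O_\eps(m)$ Jacobians are therefore enough, whatever the degree.
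\end{abstract}

\section{Introduction}
To decouple a polynomial map is to write it as a sum of $r$ branches, each of which is a vector times a univariate polynomial of a linear form. Such representations are used in system identification and for the compression of neural networks; see \cite{DIS,DUDI,RDI}. They are usually computed from a CP decomposition, either of a tensor $\TQ$ of coefficients \cite{VVU} or of a tensor $\TJ$ of $N$ sampled Jacobian matrices \cite{DIS}.

The two constructions were connected by Usevich, Dreesen and Ishteva \cite[Theorem 1]{UDI}. For $m$ inputs and degree $d$, they showed that $M=\binom{m+d-1}{d-1}$ points in general position give $\rank\TJ=\rank\TQ$, and that uniqueness of the decomposition then passes from $\TQ$ to $\TJ$. But with so many points, $\TJ$ is at least as large as the list of all coefficients of the map. The earlier analysis of \cite{DIS} takes $N\ge r$ and applies Kruskal's theorem, which restricts $r$ to at most $m+n-2$, where $n$ is the number of outputs.

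Much stronger uniqueness results exist for tensors with three generic factor matrices \cite{Str,CO,BCO,DDL}. They do not apply directly to $\TJ$, because its third factor depends on the second one and has only $d$ further parameters per column. Generic identifiability of the decoupled model itself was studied in \cite{CQU}. That property excludes other decoupled representations, but not other CP decompositions of $\TJ$.

In this paper we determine the number of sampling points needed for a generic map with $r$ branches. Counting parameters gives the lower bound $N_0=r(m+n-2)/(mn-r)$. We prove that it is asymptotically exact when $n$ and $N_0$ grow and $N_0=o(m)$. For $m=n$, this covers $m\ll r\ll m^2$, and the answer is about $2r/m$. We also prove that $\lceil N_0\rceil$ is correct up to a constant factor for all $r\le(1-\eps)(m-1)(n-1)$, if $d\ge3$, $n\le m/\eps$ and $m$ is large. This range of ranks is nearly the largest possible.

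The first result follows from a short argument: deleting a few columns of the Jacobians turns $\TJ$ into a generic tensor. Close to the largest rank too few columns can be deleted, and the second result needs a different proof. It compares the transcendence degree of a competing decomposition with the number of conditions that this decomposition imposes on the map. To count the conditions we adapt the scaling method developed for design matrices in \cite{BDWY,DGOS}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:tensors} recalls the two tensors and some known facts. Section~\ref{sec:relation} states the main theorem and proves it up to one proposition on large ranks. That proposition is the subject of Section~\ref{sec:large}. Open questions are collected in Section~\ref{sec:concl}.

\subsection*{Notation}
We use bold letters for vectors and matrices, and calligraphic letters for tensors. The symbols $\circ$, $\otimes$ and $\bullet_3$ stand for the outer product, the tensor product and the product in the third mode. Unless stated otherwise, subspaces and dimensions are complex. A property holds for \emph{generic} parameters if it holds outside a proper complex algebraic subset. It then holds with probability one for real parameters drawn from a distribution with a density.

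\section{The polynomial decoupling model}\label{sec:model}
Let $m,n,d\ge2$. A map $\bb f:\RR^m\to\RR^n$ with $r$ branches has the form
\begin{equation}\label{eq:model}
\bb f(\bb u)=\sum_{k=1}^r\bb w_k\,g_k(\bb v_k^\top\bb u),\qquad g_k(t)=c_{k,1}t+\dots+c_{k,d}t^d .
\end{equation}
Its parameters are the $n\times r$ matrix $\bb W$ with columns $\bb w_k$, the $m\times r$ matrix $\bb V$ with columns $\bb v_k$, and the coefficients $c_{k,j}$. In the proofs, the parameters and the sampling points may be complex.

\begin{example}\label{ex:run}
As a running example we take $m=n=100$, $d=5$ and $r=500$. Here $M=4\,598\,126$, and Kruskal's condition fails for every $N$.
\end{example}

\section{Tensorizations and their decompositions}\label{sec:tensors}
\subsection{The tensors $\TJ$ and $\TQ$}
Given points $\bb u^{(1)},\dots,\bb u^{(N)}$, the $n\times m\times N$ tensor $\TJ$ has the Jacobians $\bb J_{\bb f}(\bb u^{(j)})$ as frontal slices. For the map \eqref{eq:model}, the chain rule gives
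\begin{equation}\label{eq:J}
\TJ=\sum_{k=1}^r\bb w_k\circ\bb v_k\circ\bb h_k,\qquad (\bb h_k)_j=g_k'(\bb v_k^\top\bb u^{(j)}).
\end{equation}
The tensor $\TQ$ collects the unfoldings of the symmetric coefficient tensors of $\bb f$. It equals
\begin{equation}\label{eq:Q}
\TQ=\sum_{k=1}^r\bb w_k\circ\bb v_k\circ\big(c_{k,1},\ c_{k,2}\bb v_k,\ \dots,\ c_{k,d}\bb v_k^{\otimes(d-1)}\big).
\end{equation}
Let $\bb A$ be the matrix with columns $(1,2\bb u,\dots,d\,\bb u^{\otimes(d-1)})$, where $\bb u$ runs over the sampling points. By \cite[Theorem 1]{UDI}, we have $\TJ=\TQ\bullet_3\bb A^\top$ and $\rank\bb A\le M$. Equality holds for $M$ generic points, and then the frontal slices of $\TJ$ and $\TQ$ span the same space.

\subsection{Uniqueness of CP decompositions}
We call a sum of $r$ rank-one tensors \emph{identifiable} if, up to the order of the terms, it is the only way to write that tensor as a sum of at most $r$ complex rank-one tensors. If the terms are real, the tensor then has rank $r$ and a unique CP decomposition over both $\RR$ and $\CC$.

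A tensor can be written as $\sum_j\bb X_j\circ\bb y_j$ with given rank-one matrices $\bb X_j$ if and only if its frontal slices lie in the span of the $\bb X_j$. In a minimal decomposition the $\bb X_j$ are linearly independent, and so they determine the $\bb y_j$. The same holds in the other modes. This has a standard consequence.

\begin{lemma}\label{lem:compress}
If a linear map applied in one mode turns a sum of $r$ rank-one tensors into an identifiable sum of $r$ terms, then the original sum is identifiable.
\end{lemma}
\begin{proof}
Any decomposition with at most $r$ terms is mapped to the identifiable one. Hence it has $r$ terms, and its factors in the other two modes are the given ones up to scaling and order. The products of these factors are independent, so they determine the remaining factors.
\end{proof}

We will use the following known results.
\begin{lemma}\label{lem:known}
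\begin{enumerate}
\item A sum of $r$ generic rank-one tensors of size $I\times J\times K$, where $2\le I\le J\le K$, is identifiable if $r\le IJ/16$ \textup{\cite[Theorem 1.1]{CO}}.
\item The same holds if $I\ge4$ and $r\le IJK/(I+J+K-2)-K$ \textup{\cite[Corollary 6.2]{BCO}}.
\item If $r\le(I-1)(J-1)$, then $r$ generic rank-one $I\times J$ matrices are independent, and their multiples are the only rank-one matrices in their span \textup{(}the trisecant lemma; see \textup{\cite[proof of Proposition 8.1]{BCO})}.
\end{enumerate}
\end{lemma}

\section{Relation between $\TJ$ and $\TQ$ with few sampling points}\label{sec:relation}
We begin by explaining why we consider generic maps.

\begin{remark}
If one set of points is to give $\rank\TJ=\rank\TQ$ for all maps of degree at most $d$, then the condition $\rank\bb A=M$ is necessary. Indeed, otherwise a nonzero polynomial $p$ of degree less than $d$ vanishes at all the points. Take $\bb f=(F,0,\dots,0)$ with $\partial F/\partial u_1=p$. The sampled gradients of $F$ span a smaller space than all its gradients, and the dimensions of these spaces are $\rank\TJ$ and $\rank\TQ$.

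For a fixed map, on the other hand, the Jacobians span a space of dimension at most $\rank\TQ$, so that this many generic points are enough. The difficult case is $N<r$, where the slices of $\TJ$ cannot span the matrices $\bb w_k\bb v_k^\top$.
\end{remark}

\begin{definition}
A set of sampling points is \emph{sufficient} for $(m,n,d,r)$ if the sum \eqref{eq:J} is identifiable for generic parameters in \eqref{eq:model}.
\end{definition}

By Lemma~\ref{lem:compress}, a sufficient set remains sufficient when points are added.

\begin{theorem}\label{thm:main}
Let $m,n,d\ge2$ and $1\le r<mn$, and put
\[
N_0=\frac{r(m+n-2)}{mn-r}.
\]
\begin{enumerate}
\item Every sufficient set has at least $N_0$ points.
\item Let $N\le m$ and $m'=\min(m,\,m-N+d)$. If $n,m',N\ge4$ and
\begin{equation}\label{eq:bound}
r\le\frac{n\,m'N}{n+m'+N-2}-\max(n,m',N),
\end{equation}
then any $N$ linearly independent points are sufficient.
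\item Fix $\eta>0$. If $n\to\infty$, $N_0\to\infty$ and $N_0/m\to0$, then eventually any $\lceil(1+\eta)N_0\rceil$ linearly independent points are sufficient, for all $d\ge 2$.
\item For every $\eps\in(0,1)$ there is a constant $C=C(\eps)$ such that, if
\[
d\ge3,\qquad m\ge C,\qquad n\le m/\eps,\qquad r\le(1-\eps)(m-1)(n-1),
\]
then $N$ generic points are sufficient for every $N\ge C\lceil N_0\rceil$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:Q}
Under the assumptions of part 2, 3 or 4, a generic map \eqref{eq:model} satisfies $\rank\TJ=\rank\TQ=r$. The sums \eqref{eq:J} and \eqref{eq:Q} are the unique CP decompositions of these tensors.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:compress} to $\TJ=\TQ\bullet_3\bb A^\top$.
\end{proof}

For these maps, the CP rank therefore equals the minimal number of branches. The question of this equality was raised in \cite[Section 6]{UDI}.

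\begin{example}
In Example~\ref{ex:run} we have $N_0\approx10.4$. For $N=14$ we get $m'=91$, and the right-hand side of \eqref{eq:bound} exceeds $527$. Hence the smallest sufficient set has between $11$ and $14$ points, whereas \cite[Theorem 1]{UDI} asks for more than four million.
\end{example}

\begin{remark}
Part 4 cannot be extended much in $r$ or $d$. If $m,n\ge3$ and $r>(m-1)(n-1)$, the span of the $\bb w_k\bb v_k^\top$ contains further complex rank-one matrices \cite[Section 8]{BCO}, so no set is sufficient. If $d=2$, the Jacobians span a space of dimension at most $m+1$, and the proof of part 1 shows that no set is sufficient when $N_0>m+1$.
\end{remark}

Part 4 rests on the following statement, which is proved in Section~\ref{sec:large}.

\begin{proposition}\label{prop:large}
For every $\eps\in(0,1)$ there are $n_0$ and $C_0$ such that, if $d\ge3$, $n_0\le n\le m/\eps$ and $r\le(1-\eps)mn$, then $N$ generic points are sufficient for every $N\ge C_0m$.
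\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1. The $r$-tuples of rank-one tensors form an irreducible variety of dimension $r(n+m+N-2)$. If $N<N_0$, this exceeds $nmN$. Then every nonempty fibre of the summation map is infinite, and no sum of $r$ terms is identifiable.

\smallskip\noindent
2. An invertible linear change of the inputs acts invertibly on $\bb V$ and on the second mode of $\TJ$. We may thus assume that the points are the first $N$ unit vectors, so that $(\bb h_k)_j=g_k'(v_{jk})$. Let $\bar{\bb v}_k\in\CC^{m'}$ be $\bb v_k$ without the entries $j$ with $d<j\le N$.

We claim that the polynomial map $(\bb v_k,g_k)\mapsto(\bar{\bb v}_k,\bb h_k)$ has dense image in $\CC^{m'}\times\CC^N$. Prescribe a vector $\bar{\bb v}_k$ with distinct entries and a vector $\bb h_k$ whose first two entries differ. Interpolation gives a nonconstant $g_k'$ of degree at most $d-1$ that produces the first $\min(N,d)$ entries of $\bb h_k$. For each $j$ with $d<j\le N$, choose the deleted entry $v_{jk}$ to be a complex root of $g_k'(t)=(\bb h_k)_j$. This proves the claim.

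Hence, for generic parameters, $\sum_k\bb w_k\circ\bar{\bb v}_k\circ\bb h_k$ is a sum of generic rank-one tensors. Lemma~\ref{lem:compress} now gives the following principle, for $2\le N\le m$.
\begin{quote}
$(\ast)$ If $r$ generic rank-one tensors of size $n''\times m''\times N$ have an identifiable sum for some $n''\le n$ and $m''\le m'$, then any $N$ linearly independent points are sufficient.
\end{quote}
Part 2 follows from $(\ast)$ and Lemma~\ref{lem:known}(2).

\smallskip\noindent
3. Put $N=\lceil(1+\eta)N_0\rceil$ and $\omega=\min(n,N_0)$. Since $r=mnN_0/(m+n+N_0-2)$, eventually $r\ge\omega^2/3$, and
\[
\frac r{mn}\to0,\qquad \frac Nr\to0,\qquad \frac rN\Big(\frac1m+\frac1n\Big)\to\frac1{1+\eta}.
\]
Let $K=\lceil r/\sqrt\omega\rceil$, $n''=\min(n,K)$ and $m''=\min(m-N,K)$. Then $n''$, $m''$ and $N$ tend to infinity and are $o(r)$. Moreover, $1/n''\le1/n+\sqrt\omega/r$ and $1/m''\le(1+o(1))/m+\sqrt\omega/r$. Therefore
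\[
\big(r+\max(n'',m'',N)\big)\Big(\frac1{m''N}+\frac1{n''N}+\frac1{n''m''}\Big)\le\frac1{1+\eta}+o(1).
\]
Once the left-hand side is at most $1$, Lemma~\ref{lem:known}(2) and $(\ast)$ apply.

\smallskip\noindent
4. Suppose first that $\lceil N_0\rceil\le m/64$, and take $N=32\lceil N_0\rceil$. Then $m'\ge m/2\ge N$. Since $N_0\ge r/\min(m,n)$, each of the products $nN$, $m'N$ and $nm'$ is at least $16r$. Thus Lemma~\ref{lem:known}(1) and $(\ast)$ apply.

Otherwise $m<64\lceil N_0\rceil$, and it is enough to show that $O_\eps(m)$ generic points are sufficient. For $n\ge n_0$ this is Proposition~\ref{prop:large}. For $n<n_0$ and $m\ge2n_0$ we have $r\le n_0m\le m^2/2\le M$, and we take $r$ generic points. Polynomials of degree at most $d-1$ take arbitrary values at these points, and they are spanned by the polynomials $g'(\bb v^\top\bb u)$. So $\bb h_1,\dots,\bb h_r$ are generically independent. The slices of $\TJ$ then span the same space as the $\bb w_k\bb v_k^\top$, and Lemma~\ref{lem:known}(3) applies.
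\end{proof}

\section{Decompositions of large rank}\label{sec:large}
A competing decomposition of $\TJ$ gives a space $Y$ that contains all the slices and is spanned by at most $r$ rank-one matrices. Such a space depends on few parameters. We will show that, unless it is the span of the true terms, it imposes more conditions on the map than it has parameters. As $Y$ depends on the map in an unknown way, the estimates must hold for all subspaces at once.

\subsection{Two general lemmas}
Let $\KK\subset\CC$ be a field and $\mathsf Y$ a finite list of subspaces of coordinate spaces. We write $\KK(\mathsf Y)$ for the field generated over $\KK$ by the entries of their reduced echelon bases, and $\td(\mathsf Y\mid\KK)$ for its transcendence degree over $\KK$. This number cannot increase when $\KK$ is enlarged.

\begin{lemma}\label{lem:td}
Let $\theta\in\CC^P$ have algebraically independent entries over $\KK$, and let $\Phi$ be a polynomial map over $\KK$. Suppose that $\Phi(\theta)\in Y\otimes\CC^K$ for a member $Y$ of $\mathsf Y$. Let $\rho$ be the rank of the differential of $\Phi$ at $\theta$, taken modulo $Y\otimes\CC^K$. Then
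\[
\rho+\td(\mathsf Y\mid\KK(\theta))\le\td(\mathsf Y\mid\KK).
\]
\end{lemma}
\begin{proof}
The assumption is a system of polynomial equations for $\theta$ over $\KK(\mathsf Y)$, whose Jacobian has rank $\rho$. A derivation of $\KK(\mathsf Y,\theta)$ over $\KK(\mathsf Y)$ is determined by its value on $\theta$, which lies in the kernel of this Jacobian. So this extension has transcendence degree at most $P-\rho$. Computing the transcendence degree of $\KK(\mathsf Y,\theta)$ over $\KK$ in two ways gives $P+\td(\mathsf Y\mid\KK(\theta))\le\td(\mathsf Y\mid\KK)+P-\rho$.
\end{proof}

We call nonzero subspaces $U_k\subset\CC^K$ of dimensions $D_k$ \emph{$\Lambda$-incoherent} if, after some field automorphism of $\CC$ is applied to all coordinates, their orthogonal projectors satisfy
\[
\tr(\Pi_k\Pi_l)\le D_kD_l/\Lambda\qquad(k\ne l).
\]
The automorphism gives the following freedom. Tuples that are algebraically independent over $\QQ$ are dense in $\CC^P$, and any two of them are related by an automorphism. Suppose that the $U_k$ are spanned by vectors that are polynomials over $\QQ$ in such a tuple. To prove incoherence, it is then enough to find \emph{one} complex value of the tuple at which the vectors spanning each $U_k$ are independent and the inequalities are strict.

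The proof of the next lemma uses a Harder--Narasimhan filtration. On each step of the filtration it applies scaling and a trace inequality, as in \cite{BDWY,DGOS}.

\begin{lemma}\label{lem:expand}
Let $U_1,\dots,U_R$ be $\Lambda$-incoherent, let $P_1,\dots,P_R$ be any subspaces of a finite-dimensional space $B$, and let $\lambda>0$. There is a subspace $B_0\subset B$ such that, with $\bar P_k=(P_k+B_0)/B_0$, $E=\sum_kD_k\dim P_k$ and $\bar E=\sum_kD_k\dim\bar P_k$,
\begin{enumerate}
\item[(a)] $\lambda\dim B_0\le E$ and $\bar E\le\lambda\dim B$;
\item[(b)] $\dim\sum_k(P_k\cap B_0)\otimes U_k\ge\frac{\lambda\Lambda}{\lambda+\Lambda}\dim B_0$;
\item[(c)] $\dim\sum_k\bar P_k\otimes U_k\ge\frac{\Lambda}{\lambda+\Lambda}\bar E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The statement is invariant under automorphisms of $\CC$, so we may assume that the trace inequalities hold for the $U_k$ themselves. A subquotient $B''/B'$ carries the subspaces $P_k'=(P_k\cap B''+B')/B'$. Its \emph{weight} is $\sum_kD_k\dim P_k'$, and its \emph{slope} is its weight divided by its dimension. Weights add along filtrations.

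Construct $0=B^0\subset B^1\subset\dots\subset B$ as follows: $B^{i+1}/B^i$ is a nonzero subspace of $B/B^i$ of maximal slope, and of minimal dimension among these. The slopes of the steps are nonincreasing. Let $B_0$ be the end of the last step of slope at least $\lambda$, or $0$ if there is none. Then (a) holds.

Consider a step of dimension $\beta$ and slope $\mu>0$. It is stable, which means that all its proper nonzero subspaces have smaller slope. A stable weighted configuration of subspaces admits a Hermitian inner product for which the orthogonal projectors $\Pi_k'$ onto the $P_k'$ satisfy $\sum_kD_k\Pi_k'=\mu\bb I$ \cite{Tot,Hu}. The positive semidefinite operator $\bb G=\sum_k\Pi_k'\otimes\Pi_k$ has range $\sum_kP_k'\otimes U_k$ and trace $\mu\beta$. Also,
\[
\tr\bb G^2\le\mu\beta+\frac1\Lambda\sum_{k,l}D_kD_l\tr(\Pi_k'\Pi_l')=\mu\beta+\frac{\mu^2\beta}\Lambda .
\]
Hence $\rank\bb G\ge(\tr\bb G)^2/\tr\bb G^2\ge\beta\mu\Lambda/(\mu+\Lambda)$. The resulting bound is trivial for $\mu=0$.

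The dimensions in (b) and (c) are at least the sums of these ranks over the steps of $B_0$ and of $B/B_0$, respectively. It remains to use $\mu\ge\lambda$ in the first case and $\mu<\lambda$ in the second.
\end{proof}

\subsection{The setting}
Assume the hypotheses of Proposition~\ref{prop:large}. We fix constants that depend only on $\eps$:
\[
\kappa=\frac{\eps^2}{10},\qquad L=\frac{176}{\eps\kappa^2},\qquad \eta=\frac\kappa{8L},\qquad\gamma=\frac{\kappa\eta^2}9 .
\]
From now on $n$, and hence $m$, is large in terms of $\eps$. Put $\Lambda=18m/(\eps\gamma^3)$, and let $q$ be the smallest prime with $q^2>256\Lambda$. We use $N=q^2+2q=O_\eps(m)$ sampling points.

Let $D=\lfloor\eps m/4\rfloor$. We split $\bb v_k$ into its first $2q$ entries, a vector $\bb t_k$ of length $D$, and a vector $\bar{\bb v}_k$ of length $\bar m=m-2q-D\ge(1-\eps/2)m$. Put
\[
s=n+\bar m,\qquad\nu=\min(n,\bar m),\qquad\ell_0=\lfloor\eps\nu/4\rfloor .
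\]
Then $\nu$ is large, and
\begin{equation}\label{eq:sizes}
\kappa s\le D\le s,\qquad m\le2s,\qquad\Lambda\ge9s/\gamma^3,\qquad r\le(n-\ell_0)(\bar m-\ell_0)\le\nu s.
\end{equation}

The set of parameters and sampling points for which \eqref{eq:J} is not identifiable is constructible and defined over $\QQ$. To show that it lies in a proper algebraic subset, it is enough to show that it contains no algebraically independent tuple. We therefore assume that \emph{the entries of $\bb W$ and $\bb V$, the $c_{k,j}$ and the coordinates of the sampling points are algebraically independent over $\QQ$}.

We work in $\MM=\CC^{n\times\bar m}=\CC^n\otimes\CC^{\bar m}$. For subspaces $W_0\subset\CC^n$ and $V_0\subset\CC^{\bar m}$, let $T(W_0,V_0)=W_0\otimes\CC^{\bar m}+\CC^n\otimes V_0$. Put
\[
\bb X_k=\bb w_k\bar{\bb v}_k^\top,\qquad S=\spn(\bb X_1,\dots,\bb X_r),\qquad T_k=T(\CC\bb w_k,\CC\bar{\bb v}_k).
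\]
Thus $\dim S=r$, and $T_k$ is the tangent space to the rank-one matrices at $\bb X_k$. It has dimension $s-1$.

\subsection{The third factor}
Label the sampling points by $(x,y)$, $(x,*)$ and $(*,y)$, where $x,y\in\FF_q$. Define a linear image $\tilde{\bb h}_k\in\CC^{q^2}$ of $\bb h_k$ by
\[
\tilde{\bb h}_k(x,y)=\bb h_k(x,y)-\bb h_k(x,*)-\bb h_k(*,y).
\]
Let $U_k$ be the span of the partial derivatives of $\tilde{\bb h}_k$ with respect to the $m_1=m-2q$ entries of $(\bb t_k,\bar{\bb v}_k)$. Let $U_k'\subset U_k$ be the span of those with respect to $\bb t_k$.

\begin{lemma}\label{lem:incoh}
We have $\dim U_k=m_1$, $\dim U_k'=D$ and $\tilde{\bb h}_k\notin U_k$. The $2r$ subspaces $\CC\tilde{\bb h}_k$, $U_k$ are $\Lambda$-incoherent, and the $r$ subspaces $U_k'$ are $LD$-incoherent.
\end{lemma}
\begin{proof}
We exhibit one suitable value of the parameters and the points. Let $\chi(x)=e^{2\pi ix/q}$. Weil's bound \cite{Weil} gives $|\sum_{x\in\FF_q}\chi(p(x))|\le4\sqrt q$ for every nonconstant polynomial $p$ over $\FF_q$ of degree at most $5$.

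As $r<q^4$, there are distinct nonzero polynomials $p_1,\dots,p_r$ in the $\FF_q$-span of $x^2,\dots,x^5$. Choose $m_1$ distinct pairs $(\varphi_j,\psi_j)\in\FF_q^2$ with $\varphi_j\neq0$, such that each value of $\psi_j$ occurs at most $\lceil m_1/q\rceil\le2m_1/q$ times. This is possible because $q\le m_1\le q(q-1)$. Denote the first $2q$ unit vectors of $\CC^m$ by $\bb e_x,\bb e_y'$ with $x,y\in\FF_q$, and the others by $\bb e_j''$. Take
\begin{gather*}
\bb u^{(x,*)}=\bb e_x,\qquad\bb u^{(*,y)}=\bb e_y',\qquad\bb u^{(x,y)}=\bb e_x+\bb e_y'+\sum_j\chi(\varphi_jx+\psi_jy)\,\bb e_j'',\\
g_k(t)=t^3/6,\qquad\bb v_k=\sum_x\chi(p_k(x))\,(\bb e_x+\tau\bb e_x'),
\end{gather*}
with $\tau\neq0$. Then $\tilde{\bb h}_k$ is a nonzero multiple of the unit vector $\bb a_k$ below. As $\tau\to0$, its $j$-th partial derivative tends to $q\,\bb b_{kj}$, where
\[
\bb a_k(x,y)=q^{-1}\chi\big(p_k(x)+p_k(y)\big),\qquad\bb b_{kj}(x,y)=q^{-1}\chi\big(p_k(x)+\varphi_jx+\psi_jy\big).
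\]
For fixed $k$ these $m_1+1$ vectors are orthonormal. For $k\ne l$, each inner product is a sum over $x$ times a sum over $y$, and Weil's bound gives
\[
|\langle\bb a_k,\bb a_l\rangle|^2\le\frac{256}{q^2},\qquad|\langle\bb a_k,\bb b_{lj}\rangle|^2\le\frac{256}{q^2},\qquad\sum_{j,j'}|\langle\bb b_{kj},\bb b_{lj'}\rangle|^2\le m_1\cdot\frac{2m_1}q\cdot\frac{16}q .
\]
In the last sum, only the pairs with $\psi_j=\psi_{j'}$ contribute. Since $256/q^2<1/\Lambda$, the independence and the strict inequalities hold for small $\tau\neq0$.

Passing to subspaces does not increase $\tr(\Pi_k\Pi_l)$. So the $U_k'$ are incoherent with parameter $\Lambda D^2/m^2\ge9\kappa^2s/(4\gamma^3)\ge LD$.
\end{proof}

\subsection{The first two factors}
The next lemma says that a subspace which meets the $T_k$ substantially must nearly contain some $T(W_1,V_1)$.

\begin{lemma}\label{lem:structure}
For every subspace $Y\subset\MM$ there are subspaces $W_1,V_1$ such that
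\begin{gather*}
\dim\big(Y+T(W_1,V_1)\big)\le\dim Y+2\gamma^2\nu s,\\
\sum_{k=1}^r\dim\big((T_k+Y)/Y\big)\ge r(s-\dim W_1-\dim V_1)-2\gamma\nu s^2 .
\end{gather*}
\end{lemma}
\begin{proof}
The statement is symmetric in the two modes, so assume that $\nu=n$. If $n\ge\gamma s$, put $Z=Z'=\CC^n\oplus\CC^{\bar m}$ and $\bb z_k=(\bb w_k,\bar{\bb v}_k)$. Otherwise put $Z=\CC^n\oplus0$, $Z'=0\oplus\CC^{\bar m}$ and $\bb z_k=(\bb w_k,0)$. In both cases $\dim Z'\ge(1-\gamma)s$, and $\zeta=\dim Z$ satisfies $\nu\le\zeta\le\min(s,\nu/\gamma)$. Define a linear map $\pi:Z\otimes Z'\to\MM$ by
\[
\pi\big((\bb w,\bb v)\otimes(\bb w',\bb v')\big)=\bb w'\bb v^\top+\bb w\bb v'^\top ,
\]
and let $P_k=\{\bb z\in Z':\pi(\bb z_k\otimes\bb z)\in Y\}$. Since $\pi(\bb z_k\otimes Z')\subset T_k$, we have
\begin{equation}\label{eq:Tk}
\dim\big((T_k+Y)/Y\big)\ge(1-\gamma)s-\dim P_k .
\end{equation}

By the prime number theorem there is an odd prime $q_0$ with $(1-\gamma^3)\zeta<q_0\le\zeta$. Consider the $q_0^2$ unit vectors $q_0^{-1/2}(e^{2\pi i(ax^2+bx)/q_0})_{x\in\FF_{q_0}}$ with $a,b\in\FF_{q_0}$. By the classical evaluation of Gauss sums, their mutual inner products have squared modulus at most $1/q_0$. So any $R=\min(r,q_0^2)$ of the lines $\CC\bb z_k$ are $(1-\gamma^3)\zeta$-incoherent.

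Apply Lemma~\ref{lem:expand} with $B=Z'$ and $\lambda=\zeta/\gamma^3$ to the $R$ indices with the largest $\dim P_k$. By (a),
\begin{equation}\label{eq:Pk}
\sum_{k=1}^r\dim P_k\le r\dim B_0+\frac rR\lambda s\le r\dim B_0+\frac{4s^2}{\gamma^3}\le r\dim B_0+\gamma\nu s^2 .
\end{equation}
Here we used that $R=r$ or $R\ge\zeta^2/4$, and that $r\le\nu s\le\zeta s$. By (b), the space $\sum_k\bb z_k\otimes(P_k\cap B_0)$ has dimension at least $(1-2\gamma^3)\zeta\dim B_0$. Its codimension in $Z\otimes B_0$ is thus at most $2\gamma^3\zeta s\le2\gamma^2\nu s$, and $\pi$ maps it into $Y$.

Let $W_1$ and $V_1$ be the projections of $B_0$ to $\CC^n$ and $\CC^{\bar m}$. Then $\pi(Z\otimes B_0)=T(W_1,V_1)$, which gives the first inequality. The second follows from \eqref{eq:Tk}, \eqref{eq:Pk} and $\dim B_0\le\dim W_1+\dim V_1$.
\end{proof}

For subspaces close to $S$ we need errors proportional to the distance from $S$. The second part of the next lemma specializes the third factors to unit vectors, a device also used in \cite{BCO}.

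\begin{lemma}\label{lem:groups}
Let $S\subset Y\subset\MM$ with $\dim(Y/S)\le\alpha$.
\begin{enumerate}
\item We have $\sum_{k=1}^r\dim\big((T_k+Y)/Y\big)\ge r(s-2)-2\alpha\lceil r/\ell_0\rceil$.
\item Let $I$ be a set of $r'$ indices, and let $1\le\ell\le\ell_0$ satisfy $\lceil r'/\ell\rceil\le D$. Then
\[
\dim\sum_{k\in I}\big((T_k+Y)/Y\big)\otimes\bb h_k\ge r'(s-1-\ell)-\alpha\lceil r'/\ell\rceil .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be a set of $j\le\ell_0$ indices. Put $T_G=\sum_{k\in G}T_k$ and $S_G=\spn(\bb X_k:k\in G)$. In suitable bases, $T_G$ consists of the matrices supported on the first $j$ rows and the first $j$ columns, and $S_G$ of those supported on the first $j$ diagonal positions. In particular, $\dim T_G=js-j^2$. Modulo $T_G$, the other $\bb X_k$ are generic rank-one matrices of size $(n-j)\times(\bar m-j)$, and they are independent by \eqref{eq:sizes}. Hence $T_G\cap S=S_G$, and
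\begin{equation}\label{eq:TG}
\dim\big((T_G\cap Y)/S_G\big)\le\alpha .
\end{equation}

1. Order the matrix positions that give coordinates on $T_G/S_G$. The nonzero elements of a subspace have as many different leading positions as the subspace has dimensions. For $k\in G$, the leading positions of $(T_k\cap Y)/\CC\bb X_k$ are among those of $(T_G\cap Y)/S_G$, and they lie in the row or the column belonging to $k$. A position can thus occur for at most two indices $k$. By \eqref{eq:TG}, we get $\sum_{k\in G}(\dim(T_k\cap Y)-1)\le2\alpha$. Now sum over a partition of the indices into $\lceil r/\ell_0\rceil$ such sets.

2. Keep the $\bb w_k$ and $\bar{\bb v}_k$ fixed, and regard the other parameters and the sampling points as variables. Consider the values of these variables for which the inequality fails for some admissible $Y$. The admissible $Y$ form a finite union of Grassmannians, which is projective. So these values form a closed algebraic set, defined over the field generated by the $\bb w_k$ and $\bar{\bb v}_k$. By algebraic independence, it is enough to find one value outside this set.

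Partition $I$ into $\lceil r'/\ell\rceil$ sets $G$ of size at most $\ell$. Let the first $D$ sampling points be the unit vectors in the coordinates occupied by $\bb t_k$, and let the other points be zero. Take $g_k(t)=t^2/2$, and let $\bb t_k$ be the $i$-th unit vector when $k$ is in the $i$-th set. Then $\bb h_k=(\bb t_k,0)$, and the dimension in question equals $\sum_G\dim((T_G+Y)/Y)$. By \eqref{eq:TG}, each term is at least $|G|s-|G|^2-|G|-\alpha$, which proves the inequality for this value.
\end{proof}

\subsection{Excluding other decompositions}
\begin{proof}[Proof of Proposition~\ref{prop:large}]
By Lemma~\ref{lem:compress}, it is enough to prove that $\sum_k\bb X_k\circ\bb h_k$ is identifiable. Let $Y\subset\MM$ be spanned by at most $r$ rank-one matrices, and suppose that
\[
\sum_k\bb X_k\otimes\bb h_k\in Y\otimes\CC^N .
\]
Then $\Phi=\sum_k\bb X_k\otimes\tilde{\bb h}_k$ lies in $Y\otimes\CC^{q^2}$. Put $Y^+=S+Y$ and $\alpha=\dim(Y^+/Y)$, and note that $\dim(Y^+/S)\le\alpha$. We show that $\alpha=0$. This gives $Y=S$, and Lemma~\ref{lem:known}(3) then completes the proof.

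\medskip\noindent
\emph{Step 1: $\alpha\le\eta^2\nu s$.} Choose $W_0$ and $V_0$ to maximize
\[
\gamma\nu(\dim W_0+\dim V_0)-\dim\big(Y+T(W_0,V_0)\big).
\]
Put $a=\dim W_0+\dim V_0$ and $Y_1=Y+T(W_0,V_0)$. Comparison with the zero subspaces gives $\dim(Y_1/Y)\le\gamma\nu s$. The space $Y_1$ is determined by $W_0$, $V_0$ and at most $r$ rank-one elements of $(\CC^n/W_0)\otimes(\CC^{\bar m}/V_0)$. Therefore
\begin{equation}\label{eq:upper}
\td(Y_1\mid\QQ)\le s^2+r(s-a)\le\gamma\nu s^2+r(s-a).
\end{equation}

Apply Lemma~\ref{lem:expand} in $B=\MM/Y_1$ with $\lambda=3s/\gamma^2$. We use the $2r$ subspaces of Lemma~\ref{lem:incoh}, pairing $\CC\tilde{\bb h}_k$ with the image of $T_k$, and $U_k$ with the image of $\CC\bb X_k$. Then $E\le r(s+m)\le3rs$. Write $B_0=Y_2/Y_1$. By (a), we have $\dim(Y_2/Y_1)\le\gamma^2\nu s$.

Let $\bar T_k$ and $\bar{\bb X}_k$ be the images modulo $Y_2$, and let $b$ be the number of indices with $\bar{\bb X}_k\neq0$. Lemma~\ref{lem:structure}, applied to $Y_2$, gives $W_1,V_1$ such that adding $T(W_1,V_1)$ to $Y_1$ raises its dimension by at most $3\gamma^2\nu s$. Comparing $(W_0,V_0)$ with $(W_0+W_1,V_0+V_1)$, we find that $\dim W_1+\dim V_1\le a+3\gamma s$. Hence
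\begin{equation}\label{eq:sumT}
\sum_k\dim\bar T_k\ge r(s-a)-5\gamma\nu s^2 .
\end{equation}

Let $F_k$ be the image, modulo $Y_2$, of the differential of $\Phi$ with respect to $(\bb w_k,\bar{\bb v}_k,\bb t_k)$. By the product rule,
\[
F_k\subset\hat F_k:=(\bar T_k\otimes\tilde{\bb h}_k)\oplus(\bar{\bb X}_k\otimes U_k).
\]
The space $F_k$ projects onto the first summand. It also contains $\bar{\bb X}_k\otimes U_k'$, because $\bb X_k$ does not depend on $\bb t_k$. So $\sum_k\dim F_k\ge\sum_k\dim\bar T_k+Db$. By (c), the kernel of the summation map on $\bigoplus_k\hat F_k$ has dimension at most $\lambda E/\Lambda\le\gamma\nu s^2$. The same bound holds for its restriction to $\bigoplus_kF_k$. With \eqref{eq:sumT}, we obtain
\[
\dim\sum_kF_k\ge r(s-a)+Db-6\gamma\nu s^2 .
\]

Use Lemma~\ref{lem:td} for $Y_1$, with $\theta=(\bb w_k,\bar{\bb v}_k,\bb t_k)_{k\le r}$ and with $\KK$ generated by the other parameters and the sampling points. The rank modulo $Y_1$ is at least the rank modulo $Y_2$, so \eqref{eq:upper} gives $Db\le7\gamma\nu s^2$. Therefore
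\[
\alpha\le b+\dim(Y_2/Y)\le(7\gamma/\kappa+\gamma+\gamma^2)\nu s\le9\gamma\nu s/\kappa=\eta^2\nu s .
\]

\medskip\noindent
\emph{Step 2: $Y$ has few parameters once $S$ is known.} The pair $(Y,Y^+)$ is determined by at most $r+\alpha$ lines spanned by rank-one matrices. Such lines form a variety of dimension $s-2$, so $\td(Y,Y^+\mid\QQ)\le(r+\alpha)(s-2)$. Let $\KK_0$ be generated by the $\bb w_k$ and $\bar{\bb v}_k$. Apply Lemma~\ref{lem:td} with these variables to the condition $(\bb X_1,\dots,\bb X_r)\in Y^+\otimes\CC^r$. Its rank is bounded below by Lemma~\ref{lem:groups}(1). Since $r/\ell_0\le5s/\eps$, we get
\begin{equation}\label{eq:few}
\td(Y\mid\KK_0)\le\alpha(s-2)+2\alpha\lceil r/\ell_0\rceil\le11s\alpha/\eps .
\end{equation}

\medskip\noindent
\emph{Step 3: a slight enlargement of $Y$ contains all but $L\alpha$ of the $\bb X_k$.} Let $P_k$ be the image of $\CC\bb X_k$ in $B=Y^+/Y$. Apply Lemma~\ref{lem:expand} to the $P_k$ and the $LD$-incoherent spaces $U_k'$, with $\lambda=LD$. Let $p$ be the dimension of the resulting subspace $B_0$, let $I=\{k:P_k\not\subset B_0\}$, and put $r'=|I|$. By (a), we have $r'\le L\alpha$.

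Modulo $Y$, the differential of $\Phi$ with respect to $\theta=(\bb t_k)_{k\le r}$ has image $\sum_kP_k\otimes U_k'$. By (b), its rank is at least $LDp/2$. The field generated by the other parameters and the sampling points contains $\KK_0$. So Lemma~\ref{lem:td} and \eqref{eq:few} give $LDp/2\le11s\alpha/\eps$, and hence
\[
p\le\kappa\alpha/8 .
\]

\medskip\noindent
\emph{Step 4: $\alpha=0$.} Let $Y_3=Y+\spn(\bb X_k:k\notin I)$. Then $\dim(Y_3/Y)\le p$. Put $\theta=(\bb w_k,\bar{\bb v}_k,\bb t_k)_{k\in I}$, and let $\KK$ be generated by the other parameters and the sampling points. The space $Y_3$ is spanned by rank-one matrices and has dimension at most $r+p$. It contains $r-r'$ independent matrices $\bb X_k$ that are defined over $\KK$. Hence
\[
\td(Y_3\mid\KK)\le(r'+p)(s-2).
\]

We have $\sum_{k\in I}\bb X_k\otimes\bb h_k\in Y_3\otimes\CC^N$. Consider the differential of this sum with respect to $\theta$, modulo $Y_3$. The derivatives in the $\bb t_k$ lie in $(Y^+/Y_3)\otimes\CC^N$. They span a space of dimension at least $D(\alpha-p)$, since at least $\alpha-p$ of the $\bb X_k$ with $k\in I$ are independent modulo $Y_3$, and $\partial\bb h_k/\partial\bb t_k$ has rank $D$ by Lemma~\ref{lem:incoh}. Modulo $Y^+$, the image of the differential is $\sum_{k\in I}((T_k+Y^+)/Y^+)\otimes\bb h_k$.

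Take $\ell=\lceil\eta\nu\rceil\le\ell_0$. Since $L\eta s=\kappa s/8\le D/8$, Steps 1 and 3 give
\[
\lceil r'/\ell\rceil\le L\eta s+1\le D/4,\qquad r'(\ell-1)\le L\eta s\alpha\le D\alpha/8,\qquad p(s+D)\le D\alpha/4 .
\]
Lemma~\ref{lem:groups}(2) therefore applies to $Y^+$, and Lemma~\ref{lem:td} yields
\[
r'(s-1-\ell)-\alpha\lceil r'/\ell\rceil+D(\alpha-p)\le(r'+p)(s-2).
\]
After rearranging,
\[
D\alpha\le r'(\ell-1)+\alpha\lceil r'/\ell\rceil+p(s+D)\le\tfrac58D\alpha .
\]
Hence $\alpha=0$.

It follows that \eqref{eq:J} is identifiable outside the zero set of a nonzero polynomial in the sampling points and the parameters. For generic sampling points, this polynomial does not vanish identically in the parameters. Such points are sufficient.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}
For a generic decoupled map, the number of Jacobians needed to reproduce the rank and the CP decomposition of the coefficient tensor is governed by $N_0=r(m+n-2)/(mn-r)$, in the ranges of Theorem~\ref{thm:main}. This number does not depend on the degree. It is asymptotically exact when $n$ and $N_0$ grow and $N_0=o(m)$. For $d\ge3$, $n\le m/\eps$ and large $m$, the value $\lceil N_0\rceil$ is exact up to a constant factor for all $r\le(1-\eps)(m-1)(n-1)$.

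The constant $C(\eps)$ given by our proof is very large, and we have not shown that $(1+o(1))N_0$ points suffice when $r$ is proportional to $mn$. Large ranks with $n\gg m$ also remain open. Finally, our results concern exact data. It would be useful to know how many additional points make the decomposition well conditioned.

\end{document}
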